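# Sharp Error Growth for Online Imitation Learning in Vlasov–Poisson Plasmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast imitation error can build up when a learned policy replaces the field-cancelling controller in the one-dimensional Vlasov–Poisson system. For a Lipschitz policy with online imitation loss $\epsilon^2$, Xia, Li and Mou bounded the excess electric field by $O(\epsilon^{1/2}(1+t)^9)$ for $t\lesssim\epsilon^{-2/9}$. We show that the worst-case rate is
$$\kappa\min\{1,\epsilon t\}+\min\{1,\ \epsilon+\epsilon^{4/3}t^{1/3}\},$$
where $\kappa$ is the amplitude of the initial perturbation. The upper bound holds at all times, involves no Lipschitz constant, and is always $O(\epsilon(1+t))$. Explicit policies attain it up to a constant factor. We also bound the time-averaged electric energy by an $O(1/T)$ transient plus the cube root of the time-averaged loss, on every horizon $T$ and with the optimal exponent. Finally, we show that behavior cloning can fail in logarithmic time at every perturbation amplitude.

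## 1 Introduction

A kinetic plasma instability can be suppressed by an external field that cancels the field generated by the particles. The particles then stream freely, and phase mixing flattens their density. A controller fed by a few sensors can cancel the field only approximately, so its usefulness depends on how the residual force accumulates.

Xia, Li and Mou [1, 2] studied this problem through imitation learning. In [1] they showed that a small behavior cloning (BC) loss is compatible with exponential growth of the field. They also showed that a small online loss, measured along the learner's own rollout, allows only polynomial growth. Their bound $\epsilon^{1/2}(1+t)^9$ is, to our knowledge, the best available guarantee. It reaches order one at $t\approx\epsilon^{-1/18}$, and no lower bound accompanies it. This leaves the following question.

> *For how long, and to what accuracy, does a given online imitation loss keep the plasma stable?*

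We answer it up to constant factors. Our contributions are as follows.

- We bound the excess field at every time, with no quantitative regularity assumption on the policy (Theorem 2). The certified horizon is $\epsilon^{-1}$ in general, and $\epsilon^{-4}$ when the initial perturbation is small compared with the tolerance.
- We show that errors do not compound in the time-averaged electric energy (Theorem 3).
- We construct Lipschitz policies that attain both bounds (Theorem 4).
- On the BC side, we remove the requirement of [1] that the initial perturbation vanish with the training error (Theorem 1). The separation between offline and online learning therefore holds for one fixed initial distribution.

Section 2 fixes the model, Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in the appendices.

### 1.1 Related work

**Imitation learning and kinetic control.** The advantage of training on learner-induced states goes back to DAgger [3], and exponential compounding with continuous actions is studied in [4]. Stabilizing fields for Vlasov–Poisson are constructed in [5], and cancellation-based feedback laws in [6]. Our model, expert and losses are those of the closest earlier work [1], which builds on [2]. We also take from [1] the view of a rollout as free transport forced by the policy error. That paper bounds the displacement of every particle. We bound displacements on average over phase space, where the force largely cancels.

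**Velocity averaging and transport estimates.** Our starting point is the $L^2$ averaging effect of free transport [7]. Averaging with a force term appears in [8–10], as a tool for regularity and compactness. Here we need the exact dependence on the horizon and on the $L^2$ norm of the force. We borrow four ideas:

- bounding negative Sobolev norms of bounded densities by transport distances [11];
- weighting position and velocity differently in such distances [12];
- dyadic telescoping, as in the sewing lemma [13];
- bounding difference quotients along a flow by maximal functions [14].

**Mechanisms of growth.** The lower bounds use two classical phenomena: the plasma echo [15, 16] and the accelerator modes of kicked maps [17]. We detect the latter with a functional of energy–Casimir type [18], with momentum in place of energy. The BC example modifies that of [1]. Its analysis uses Penrose's criterion [19] and the usual passage from linear to nonlinear instability, as in [20, 21].

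## 2 Preliminaries: Vlasov–Poisson System and Imitation Learning

### 2.1 Vlasov–Poisson equations

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with $dx$ normalized to have mass one. Other periods reduce to this one by rescaling $x$ and $v$ by the same factor. A probability density $f_t$ on $\mathbb T\times\mathbb R$ evolves under the control $H_t$ by
$$\partial_tf_t+v\,\partial_xf_t-(E_t+H_t)\,\partial_vf_t=0,\qquad E_t=E[f_t].\tag{1}$$
Here $E[g]$ is the mean-zero solution of $\partial_xE[g]=-\varrho[g]$, where
$$\varrho[g]=\int g\,dv-\iint g\,dx\,dv .$$

We write $\|\cdot\|$ for the norm of $L^2(\mathbb T)$ and $\|\cdot\|_p$ for that of $L^p(\mathbb T\times\mathbb R)$. Fourier transforms use the kernels $e^{-ikx}$ and $e^{-i\omega v}$. Since $\|E[g]\|^2=\sum_{k\ne0}k^{-2}|\widehat{\varrho[g]}(k)|^2$, we have
$$|\widehat{\varrho[g]}(1)|\le\|E[g]\|\le\min\{\|\varrho[g]\|,\ 2\|g\|_1\}.\tag{2}$$

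**Assumption 1 (Initial data).** Let $w(v)=(1+|v|)^{-2}$. There are constants $B>0$ and $\kappa\in[0,1]$ such that, almost surely, some $C^1$ probability density $\mu(v)$ satisfies
$$\mu+|\mu'|\le Bw,\qquad |f_0-\mu|\le\kappa Bw .$$

No smoothness of $f_0-\mu$ is required. By comparison, [1] assumes that
$$\sum_{m\ge0}\frac{\lambda_0^m}{m!}\max_{|\alpha|=m}\sup_{x,v}\,(1+|v|)^q|\partial^\alpha f_0|\le B_0\tag{3}$$
almost surely, for some $\lambda_0,B_0>0$ and $q\ge2$. This implies Assumption 1 with $\mu=\int f_0\,dx$, $B=B_0\max\{1,\lambda_0^{-1}\}$ and $\kappa=1$.

**Expert stabilization and phase mixing.** The expert applies $H_t=-E_t$. Its trajectory is $f_t^*=S_tf_0$, where $(S_tg)(x,v)=g(x-tv,v)$, and its field is $E_t^*=E[f^*_t]$. We use the following known fact only to put our bound in the form used in [1].

**Proposition 1 (Phase mixing [1, 2]).** *Under (3), $\|E_t^*\|\le C_1e^{-C_2t}$ for all $t\ge0$, with $C_1,C_2>0$ depending only on $\lambda_0$ and $B_0$.*

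### 2.2 Imitation learning for plasma control

A policy $\pi$ maps the observed history of a trajectory $f$ to a control $H^\pi_t[f]$. Our upper bounds allow any observation model, with or without noise. Let $f^\pi$ be the rollout of $\pi$ and $E_t^\pi$ its field. The policy error on the rollout is $\delta_t=H_t^\pi[f^\pi]+E_t^\pi$. The two losses are
$$\mathcal L_{\rm BC}(\pi)=\mathbb E\int_0^T\|H_t^\pi[f^*]+E_t^*\|^2dt,\qquad \mathcal L_{\rm online}(\pi)=\mathbb E\int_0^T\|\delta_t\|^2dt .$$

A *force* is a function $F\in L^1([0,T];W^{1,\infty}(\mathbb T))$. It defines a measure-preserving flow $\Phi_t=(X_t,V_t)$ by
$$\dot X_t=V_t,\qquad\dot V_t=F_t(X_t),\qquad (X_0,V_0)=(x,v).$$
For a function $g$ on phase space, put $g_t=g\circ\Phi_t^{-1}$. Lifting $X_t$ to $\mathbb R$, we also put
$$Y_t=X_t-x-tv=\int_0^t(V_s-v)\,ds=\int_0^t(t-s)F_s(X_s)\,ds .\tag{4}$$

Rollouts are understood as solutions by characteristics: $F=-\delta$ is almost surely a force, and $f_t^\pi=f_0\circ\Phi_t^{-1}$. This convention is qualitative, and the $W^{1,\infty}$ norm enters none of our upper bounds.

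The convention covers the Lipschitz policies of finite loss considered in [1]. Indeed, $E_t^\pi$ is bounded by conservation of mass, so $\|\delta_t\|_{L^\infty}$ is integrable in time for such policies. Velocities then move a bounded distance, the density stays bounded, and $E_t^\pi$ is Lipschitz.

## 3 Theoretical results

We begin with the failure of BC, turn to the guarantees for the online loss, and then show that these guarantees are optimal.

### 3.1 Limitation of behavior cloning at every amplitude

**Setup.** Let $\mu$ be as in Assumption 1. Suppose that it is even and double-humped, meaning that $(v_m^2-v^2)\,v\mu'(v)\ge0$ for some $v_m>0$ and all $v$. Suppose also that the second Fourier mode is Penrose unstable:
$$\int\frac{\mu'(v)}{v}\,dv>4 .$$
The two-stream example of [1] satisfies these conditions, and its integral equals $25/4$ after rescaling.

Take $f_0=\mu(v)(1+\zeta\cos(x+\Theta))$, where $(\zeta,\Theta)$ has any law with $|\zeta|\le1$. Let $P_2$ be the projection onto the modes $\pm2$. For $b>0$, consider the affine policy
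$$H_t^\pi=-(I-P_2)E_t+2b\cos2x .\tag{5}$$

**Theorem 1 (BC instability without a small-amplitude condition).** *There are $\gamma,c_*,a_0,a_1>0$, depending only on $\mu$, with the following property. Let $0<b<c_*$ and $T=\gamma^{-1}\log(c_*/b)$. Then $\mathcal L_{\rm BC}(\pi)=2b^2T$, and for every realization of $(\zeta,\Theta)$,*
$$\|E_t^\pi\|\ge a_0be^{\gamma t}-a_1be^{\gamma t/2},\qquad0\le t\le T.$$
*As $b\to0$, the loss tends to zero while $\|E_T^\pi\|\ge a_0c_*-o(1)$.*

The proof is in Appendix A.1. Theorem 1 of [1] gives such a lower bound under the condition $|\zeta|\lesssim\log^{-4}(1/b)$. Its policy agrees with (5) on expert trajectories, but leaves the modes $|k|\ge3$ uncancelled.

**Proof sketch.** Under (5), the total force has half the period of the torus. The initial perturbation changes sign under a half-period shift, so it never contributes to the second mode. That mode solves a scalar Volterra equation with a quadratic remainder, which does not involve $\zeta$.

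### 3.2 Sharp guarantees for online imitation learning

Define
$$\Psi_\kappa(\epsilon,t)=\kappa\min\{1,\epsilon t\}+\min\{1,\ \epsilon+\epsilon^{4/3}t^{1/3}\}.$$
Treating $\epsilon\le1$ and $\epsilon>1$ separately shows that $\Psi_\kappa(\epsilon,t)\le3\epsilon(1+t)$. The following is our main result.

**Theorem 2 (Optimal error growth via online imitation).** *Suppose that Assumption 1 holds and $\mathcal L_{\rm online}(\pi)<\infty$. Put $\epsilon_t^2=\int_0^t\|\delta_s\|^2ds$. There is a constant $C$, depending only on $B$, such that almost surely*
$$\big|\,\|E_t^\pi\|-\|E_t^*\|\,\big|\le C\,\Psi_\kappa(\epsilon_t,t)\qquad\text{for all }t\in[0,T].\tag{6}$$
*In particular, assume (3), fix $\eta\in(0,1)$, and set $\epsilon=(\mathcal L_{\rm online}(\pi)/\eta)^{1/2}$. With probability at least $1-\eta$,*
$$\|E_t^\pi\|\le C_1e^{-C_2t}+3C\epsilon(1+t)\qquad\text{for all }t\in[0,T].\tag{7}$$

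The proof is in Appendix B.1. The table compares the resulting bounds, omitting constants. The first two rows require a Lipschitz bound on the policy and $t\lesssim\epsilon^{-2/9}$.

| Result | Excess field | Reaches order one at |
|---|---|---|
| [1, Theorem 2] | $\epsilon^{1/2}(1+t)^9$ | $\epsilon^{-1/18}$ |
| Its proof, before the last simplification | $\epsilon(1+t)^{17/2}+\epsilon^{1/2}(1+t)^{17/4}$ | $\epsilon^{-2/17}$ |
| Theorem 2, any $\kappa$ | $\epsilon(1+t)$ | $\epsilon^{-1}$ |
| Theorem 2, small $\kappa$ | $\kappa+\epsilon+\epsilon^{4/3}t^{1/3}$ | $\epsilon^{-4}$ |

The loss is cumulative, so a policy with a fixed error per unit time eventually makes (6) uninformative. The next result still applies to such a policy.

**Theorem 3 (No compounding in the averaged energy).** *Suppose only that $f_0\le M$ almost surely. There is an absolute constant $C$ such that, for every policy and every $T>0$,*
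$$\mathbb E\,\frac1T\int_0^T\|E_t^\pi\|^2dt\ \le\ \mathbb E\,\frac1T\int_0^T\|\varrho[f_t^\pi]\|^2dt\ \le\ \frac{CM}T+CM^{4/3}\Big(\frac{\mathcal L_{\rm online}(\pi)}T\Big)^{1/3}.$$

The proof is in Appendix B.2. Thus a small average loss confines large fields to a small fraction of a long rollout, however long it is.

**Proof sketch.** Both theorems follow from one inequality. For every time interval $I$ and every transported function $g_s$,
$$\|\varrho[g_\cdot]\|_{L^2(I\times\mathbb T)}\lesssim\|g\|_2+|I|\,\|F\|_{L^2(I\times\mathbb T)}\|g\|_\infty .$$
Let $A$ be the supremum of the left side over all $g$ below a fixed envelope. By duality, $A$ controls the average change in particle velocities. These changes in turn control the error made by replacing the flow with free streaming on dyadic subintervals of $I$. Summing the errors bounds $A$ in terms of $A^{3/8}$. Because the exponent is below one, the estimate closes without any smallness assumption.

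### 3.3 Matching lower bounds

As in the lower bound of [1], the policies in this section may use the full state. They also use the time $t$.

**Theorem 4 (Optimality).** *Let $\mu$ be any $C^1$ probability density with $\mu+|\mu'|\le Bw$, and let $f_0=\mu(v)(1+\kappa\cos x)$ with $\kappa\in[0,1]$. There are $c,\ell_0>0$, depending only on $\mu$, such that the following hold.*

*(a) For every $\epsilon\in(0,1]$ and $T\ge4$, some policy has*
$$\mathcal L_{\rm online}(\pi)\le\epsilon^2\qquad\text{and}\qquad\sup_{T/2\le t\le T}\|E_t^\pi\|\ge c\,\Psi_\kappa(\epsilon,T).$$

*(b) For every $\ell\in(0,\ell_0)$, there are a horizon $T\ge c\,\ell^{-2/3}$ and a policy with*
$$\frac{\mathcal L_{\rm online}(\pi)}T\le\ell\qquad\text{and}\qquad\frac1T\int_0^T\|E_t^\pi\|^2dt\ge c\,\ell^{1/3}.$$

*All these policies are deterministic, and their rollouts satisfy $\|\partial_xH_t^\pi\|_{L^\infty}\le16B+3$.*

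The proof is in Appendix C.1.

**Interpretation.** The expert has zero loss, so Theorems 2 and 4(a) give, for this $f_0$ and deterministic rollouts,
$$\sup_{\mathcal L_{\rm online}(\pi)\le\epsilon^2}\ \sup_{T/2\le t\le T}\|E_t^\pi\|\ \asymp\ \sup_{T/2\le t\le T}\|E_t^*\|+\Psi_\kappa(\epsilon,T).$$
The constants are uniform in $\kappa\in[0,1]$, $\epsilon\in(0,1]$ and $T\ge4$. Since $\mu$ may be a Gaussian mixture, the analyticity and Lipschitz assumptions of [1] do not lead to a better rate. In part (b), $1/T=o(\ell^{1/3})$ as $\ell\to0$, so the exponent $1/3$ in Theorem 3 cannot be increased.

**Proof sketch.** Each term of $\Psi_\kappa$ has its own mechanism.

- A pulse just before time $T$ produces a field of size $\epsilon$.
- A pulse on the second mode at time $T/2$ refocuses the initial perturbation. This produces an echo of size $\kappa\min\{1,\epsilon T\}$.
- A train of $N$ pulses of size $1/\tau$, spaced $\tau$ apart, accelerates a fixed fraction of the particles coherently and produces a field of size $N/\tau$. Since $\epsilon^2\approx N/\tau^2$ and $T\approx N\tau$, this size is $\epsilon^{4/3}T^{1/3}$.

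## 4 Conclusion

We have identified the worst-case electric field allowed by a given online imitation loss. For a fixed initial perturbation, BC can fail in logarithmic time, while the online loss guarantees tracking of the expert's field strength up to time of order $\epsilon^{-1}$. For small perturbations, the field stays small up to time of order $\epsilon^{-4}$. The time-averaged energy is controlled on every horizon.

The results concern one space dimension and take the value of the loss as given. They do not address how quickly DAgger reaches that value. It would also be useful to know whether an expert with added dissipation, such as that of [6], can suppress the echo responsible for the horizon $\epsilon^{-1}$.

## A Proof of results in Section 3.1

### A.1 Proof of Theorem 1

Constants in this appendix depend only on $\mu$, and $*$ denotes convolution on $[0,t]$. Let $\mathcal K(t)=t\,\hat\mu(2t)$, and let $\mathcal R$ be the resolvent kernel defined by $\mathcal R+\mathcal K*\mathcal R=\mathcal K$.

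**Lemma 1 (Linear response).** *There are $\gamma,\alpha>0$ such that $\mathcal R(t)=-\alpha e^{\gamma t}+O(e^{\gamma t/2})$ for $t\ge0$.*

We prove the lemma in Appendix A.2. Since $P_2E_t^*=0$, the policy error along the expert trajectory is $2b\cos2x$. This gives $\mathcal L_{\rm BC}(\pi)=2b^2T$.

**Step 1: The perturbation decouples.** Put $u(t)=b+\widehat{E_t^\pi}(2)$. The closed loop is
$$F_t(x)=-2\operatorname{Re}\big(u(t)e^{2ix}\big),\qquad u(t)=b+\frac i2\iint f_0\,e^{-2iX_t}.$$
The acceleration $F_t(X_t)$ is a bounded Lipschitz function of $Y_t$ in the supremum norm. Picard iteration therefore gives a unique global solution, and $u$ is continuous.

The force has period $\pi$, so $X_t(x+\pi,v)=X_t(x,v)+\pi$. Under this shift $e^{-2iX_t}$ is unchanged, while $\cos(x+\Theta)$ changes sign. We may therefore replace $f_0$ by $\mu$ in the formula for $u$.

**Step 2: A Volterra equation.** Let $y(t)=2\int_0^t(t-s)|u(s)|\,ds$, which is nondecreasing. By (4), $|Y_t|\le y(t)$. Since $|\partial_xF_s|\le4|u(s)|$,
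$$\Big|Y_t-\int_0^t(t-s)F_s(x+sv)\,ds\Big|\le2y(t)^2 .$$
We also have $|e^{-2iY}-1+2iY|\le2Y^2$ and
$$\iint\mu\,e^{-2i(x+tv)}=0,\qquad\iint\mu\,e^{-2i(x+tv)}F_s(x+sv)=-u(s)\,\hat\mu(2(t-s)).$$
Substituting $X_t=x+tv+Y_t$ in the formula for $u$ gives
$$u+\mathcal K*u=b+r,\qquad|r(t)|\le3y(t)^2.$$

**Step 3: Bootstrap.** Solving the equation yields
$$u=bU+r-\mathcal R*r,\qquad U(t)=1-\int_0^t\mathcal R(s)\,ds.$$
By Lemma 1, $U(t)=2a_0e^{\gamma t}+O(e^{\gamma t/2})$ with $a_0=\alpha/(2\gamma)$. Fix $C_3\ge1$ such that $|U(t)|\le C_3e^{\gamma t}$.

Suppose that $t\le T$ and that $|u(s)|\le2C_3be^{\gamma s}$ on $[0,t]$. Then $y(s)\le4C_3\gamma^{-2}be^{\gamma s}$ on $[0,t]$. Hence
$$|r(t)|+|\mathcal R*r(t)|\le C_4b^2e^{2\gamma t}\le C_4c_*\,be^{\gamma t},$$
with $C_4$ independent of $c_*$.

Choose $c_*=\min\{a_0,C_3/2\}/C_4$. Then $|u(t)|\le\frac32C_3be^{\gamma t}$. Since $u(0)=b$, continuity extends the hypothesis to all of $[0,T]$. On that interval,
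$$|u(t)|\ge a_0be^{\gamma t}-Cbe^{\gamma t/2}.$$
The theorem follows from $\|E_t^\pi\|\ge|u(t)|-b$. ∎

### A.2 Proof of Lemma 1

For $\operatorname{Re}\lambda>0$, the Laplace transform of $\mathcal K$ is
$$\widetilde{\mathcal K}(\lambda)=\int\frac{\mu(v)\,dv}{(\lambda+2iv)^2}=-\int\frac{v\mu'(v)\,dv}{4v^2+\lambda^2}.$$
The second equality uses integration by parts and the evenness of $\mu$. Put $\mathcal D=1+\widetilde{\mathcal K}$.

As $\lambda\downarrow0$, monotone convergence on $|v|\le v_m$ and on $|v|>v_m$ gives $\mathcal D(\lambda)\to1-\frac14\int\mu'/v<0$. Also, $\mathcal D(\lambda)\to1$ as $\lambda\to\infty$. So $\mathcal D$ has a zero $\gamma>0$.

The function $v\mu'$ has constant sign for large $|v|$, and integration by parts gives $\int v\mu'=-1$. With $\beta=\lambda^2$, we obtain
$$(4v_m^2+\beta)\,\mathcal D(\lambda)=4v_m^2+1+\beta-\int\frac{4(v_m^2-v^2)\,v\mu'(v)}{4v^2+\beta}\,dv .$$
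The numerator in the integral is nonnegative. The right side therefore has nonzero imaginary part when $\beta\notin\mathbb R$, and positive derivative when $\beta>0$. It follows that $\gamma$ is the only zero of $\mathcal D$ in $\operatorname{Re}\lambda>0$, and that $\mathcal D'(\gamma)>0$.

For $\operatorname{Re}\lambda\ge\gamma/2$,
$$|\widetilde{\mathcal K}(\lambda)|\le\int\frac{Bw(v)\,dv}{\gamma^2/4+(\operatorname{Im}\lambda+2v)^2}\le\frac C{1+|\operatorname{Im}\lambda|^2},$$
as one sees by splitting the integral at $|v|=|\operatorname{Im}\lambda|/4$.

Since $|\mathcal K(t)|\le t$, the Neumann series gives $|\mathcal R(t)|\le\sinh t$. Thus $\mathcal R$ is the inverse Laplace transform of $\widetilde{\mathcal K}/\mathcal D$ along $\operatorname{Re}\lambda=\gamma+2$. Move the contour to $\operatorname{Re}\lambda=\gamma/2$. The pole contributes $-e^{\gamma t}/\mathcal D'(\gamma)$, and the remaining integral is $O(e^{\gamma t/2})$. ∎

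## B Proof of results in Section 3.2

In this appendix, $C$ denotes an absolute constant. For a time interval $I$, write $\epsilon_I=\|F\|_{L^2(I\times\mathbb T)}$.

### B.1 Proof of Theorem 2

The main ingredient is the following lemma, proved in Appendix B.3.

**Lemma 2 (Averaging under a square-integrable force).** *Let $F$ be a force with $\int F_s\,dx=0$ for all $s$. Let $I=[t_0,t_1]\subset[0,T]$ satisfy $\epsilon_I<\infty$. For every real $g\in L^1\cap L^\infty$,*
$$\Big(\int_I\|\varrho[g_s]\|^2ds\Big)^{1/2}\le C\big(\|g\|_2+|I|\,\epsilon_I\|g\|_\infty\big),\tag{8}$$
$$\iint|g|\,|V_{t_1}-V_{t_0}|\,dx\,dv\le C\epsilon_I\big(\|g\|_2+|I|\,\epsilon_I\|g\|_\infty\big).\tag{9}$$

Fix a rollout and a time $t$, and abbreviate $\epsilon=\epsilon_t$. We may assume $\epsilon t>0$, since otherwise $f_t^\pi=f_t^*$.

**Step 1: Removing the mean force.** Let $\bar F_s=\int F_s\,dx$, and let $z$ solve $\ddot z_s=\bar F_s$ with $z_0=\dot z_0=0$. Then $(X_s-z_s,V_s-\dot z_s)$ is the flow of the mean-zero force $F_s(\cdot+z_s)-\bar F_s$, whose norm is at most $\|F_s\|$.

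This change of frame only translates the density and the field. It preserves $\|E_s^\pi\|$ and $\|\varrho[f_s^\pi]\|$. We may therefore assume that $F$ has mean zero and $\epsilon_{[0,t]}\le\epsilon$.

Put $h=f_0-\mu$. For the realized force, transport is linear, and $E[\mu]=0$. Thus
$$E_t^\pi-E_t^*=E[\mu_t-\mu]+E[h_t-S_th].\tag{10}$$

**Step 2: The equilibrium part.** For all $v,V\in\mathbb R$,
$$(\mu(v)-\mu(V))_+\le4Bw(v)\,|V-v| .$$
For $|V-v|\ge1$, this follows from $0\le\mu\le Bw$. Otherwise it follows from $|\mu'|\le4Bw(v)$ on $[v-1,v+1]$.

The flow preserves measure, so $\mu(v)-\mu(V_t)$ has integral zero. Therefore
$$\|\mu_t-\mu\|_1=2\iint(\mu(v)-\mu(V_t))_+\le8B\iint w(v)\,|V_t-v| .$$

Split $[0,t]$ into $n$ equal intervals $I_j$, and apply (9) with $g=w$ on each. By Cauchy–Schwarz,
$$\iint w(v)\,|V_t-v|\le C\sum_j\Big(\epsilon_{I_j}+\frac tn\epsilon_{I_j}^2\Big)\le C\Big(\sqrt n\,\epsilon+\frac{t\epsilon^2}n\Big).$$
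Take $n=\lceil(\epsilon t)^{2/3}\rceil$. Using (2) and the trivial bound $\|\mu_t-\mu\|_1\le2$, we obtain
$$\|E[\mu_t-\mu]\|\le\min\big\{4,\ CB(\epsilon+\epsilon^{4/3}t^{1/3})\big\}.\tag{11}$$

**Step 3: Spatial displacements.** Let $D=\min\{|Y_t|,\pi\}$, which dominates the distance on $\mathbb T$ between $X_t$ and $x+tv$. Apply (9) on each interval $[0,s]$ with $g=D\,\mathbf 1_{|v|\le R}$. By (4),
$$\|g\|_2^2\le\iint g\,|Y_t|\le\int_0^t\!\!\iint g\,|V_s-v|\,ds\le C\epsilon t\,\big(\|g\|_2+\pi\epsilon t\big).$$
Hence $\|g\|_2\le C\epsilon t$. Letting $R\to\infty$ gives $\|D\|_2\le C\epsilon t$.

**Step 4: The perturbation part.** Let $\phi$ be smooth on $\mathbb T$ with $\|\phi'\|\le1$. Let $\mathcal M$ be the centered Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb T)$. Then
$$|\phi(X_t)-\phi(x+tv)|\le2D\,(\mathcal M\phi')(x+tv).$$
Integration by parts and Cauchy–Schwarz give
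$$\Big|\int\phi'\,E[h_t-S_th]\,dx\Big|=\Big|\iint h\,\big(\phi(X_t)-\phi(x+tv)\big)\Big|\le2\kappa B\,\|w\|_2\,\|\mathcal M\phi'\|\,\|D\|_2\le C\kappa B\epsilon t .$$
The functions $\phi'$ are dense in the unit ball of mean-zero $L^2(\mathbb T)$, so this bounds $\|E[h_t-S_th]\|$. By (2), that norm is also at most $4\|h\|_1\le8\kappa B$. Thus
$$\|E[h_t-S_th]\|\le CB\kappa\min\{1,\epsilon t\}.\tag{12}$$

Combining (10)–(12) proves (6). By Markov's inequality, $\epsilon_T^2\le\mathcal L_{\rm online}(\pi)/\eta$ with probability at least $1-\eta$. Together with Proposition 1 and $\Psi_\kappa(\epsilon_t,t)\le3\epsilon_T(1+t)$, this gives (7). ∎

### B.2 Proof of Theorem 3

The first inequality is (2). For the second, we may assume that the loss is finite, and we remove the mean force as in Step 1 above. Note that $\|f_0\|_2^2\le M$.

Split $[0,T]$ into $n$ equal intervals and sum the squares of (8):
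$$\int_0^T\|\varrho[f_t^\pi]\|^2dt\le C\Big(nM+\frac{M^2T^2\epsilon_T^2}{n^2}\Big).$$
With $n=1+\lfloor(MT^2\epsilon_T^2)^{1/3}\rfloor$, the right side is at most $CM+CM^{4/3}(T\epsilon_T)^{2/3}$. Divide by $T$ and take expectations. Jensen's inequality gives $\mathbb E[\epsilon_T^{2/3}]\le\mathcal L_{\rm online}(\pi)^{1/3}$, which finishes the proof. ∎

### B.3 Proof of Lemma 2

We need two facts about free streaming, proved in Appendix B.4. The first is classical.

**Lemma 3 (Free streaming).** *Let $h\in L^1\cap L^\infty$ be real.*

*(i) We have $\int_{\mathbb R}\|\varrho[S_sh]\|^2ds\le2\pi\|h\|_2^2$.*

*(ii) Let $\tau>0$ and $r\ge0$. Suppose that*
$$\Big|\iint h\psi\Big|\le r\max\{\|\partial_x\psi\|_\infty,\ \tau^{-1}\|\partial_v\psi\|_\infty\}$$
*for all $\psi\in C^1$ that are bounded together with their first derivatives. Then*
$$\int_0^\tau\|\varrho[S_sh]\|^2ds\le C\,\|h\|_2^{1/2}\,(r\|h\|_\infty)^{3/4}.$$

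Fix a bounded, compactly supported, measurable function $W\ge0$, and define
$$A=\sup_{|g|\le W}\|\varrho[g_\cdot]\|_{L^2(I\times\mathbb T)} .$$
Velocities change by at most $\int_0^T\|F_s\|_{L^\infty}ds$. All the functions $g_s$ are therefore uniformly bounded and supported in one compact set. In particular, $A<\infty$.

**Step 1: $A$ controls velocity changes.** Let $[s,s']\subset I$, and take $g=W\operatorname{sign}(V_{s'}-V_s)$. Since $F$ has mean zero,
$$\iint W\,|V_{s'}-V_s|=\int_s^{s'}\!\!\iint g\,F_\sigma(X_\sigma)\,d\sigma=\int_s^{s'}\!\!\int F_\sigma\,\varrho[g_\sigma]\,dx\,d\sigma\le A\,\epsilon_{[s,s']}.\tag{13}$$

**Step 2: Dyadic approximation.** Now fix any $g$ with $|g|\le W$. Divide $I$ into $2^n$ equal intervals. On the interval with left endpoint $s_0$, define
$$\varrho^n_s=\varrho[S_{s-s_0}g_{s_0}].$$
Lemma 3(i) gives $\|\varrho^0\|_{L^2(I\times\mathbb T)}\le\sqrt{2\pi}\,\|W\|_2$.

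For fixed $s$, the endpoint $s_0$ tends to $s$ as $n\to\infty$. For each $k\ne0$, dominated convergence then gives
$$\widehat{\varrho^n_s}(k)=\iint g\,e^{-ik(X_{s_0}+(s-s_0)V_{s_0})}\longrightarrow\widehat{\varrho[g_s]}(k).\tag{14}$$

**Step 3: Comparing consecutive levels.** Let $J=[s_0,s_0+2\tau)$ be an interval of level $n$, with midpoint $s_1$. On its first half, $\varrho^{n+1}=\varrho^n$. On its second half,
$$\varrho_s^{n+1}-\varrho_s^n=\varrho[S_{s-s_1}h],\qquad h=g_{s_1}-S_\tau g_{s_0}.$$
Measure preservation gives $\|h\|_p\le2\|W\|_p$ for every $p$. For a test function $\psi$,
$$\iint h\psi=\iint g\,\big[\psi(X_{s_1},V_{s_1})-\psi(X_{s_0}+\tau V_{s_0},V_{s_0})\big].$$
Since $X_{s_1}-X_{s_0}-\tau V_{s_0}=\int_{s_0}^{s_1}(V_s-V_{s_0})\,ds$, inequality (13) implies
$$\Big|\iint h\psi\Big|\le A\epsilon_J\big(\tau\|\partial_x\psi\|_\infty+\|\partial_v\psi\|_\infty\big).$$

Thus Lemma 3(ii) applies with $r=2\tau A\epsilon_J=2^{-n}|I|A\epsilon_J$. There are $2^n$ intervals $J$, and $\sum_J\epsilon_J^2=\epsilon_I^2$. Hölder's inequality gives $\sum_J\epsilon_J^{3/4}\le2^{5n/8}\epsilon_I^{3/4}$. Summing over $J$, we find
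$$\|\varrho^{n+1}-\varrho^n\|_{L^2(I\times\mathbb T)}^2\le C\,2^{-n/8}\,\|W\|_2^{1/2}\big(A\,|I|\,\epsilon_I\|W\|_\infty\big)^{3/4}.\tag{15}$$

**Step 4: Closing the estimate.** By (15), the sequence $\varrho^n$ converges in $L^2(I\times\mathbb T)$. By (14), its limit is $\varrho[g_\cdot]$. Put $Q=\|W\|_2+|I|\,\epsilon_I\|W\|_\infty$. Summing the square roots of (15) and taking the supremum over $g$ yields
$$A\le CQ+CQ^{5/8}A^{3/8}.$$
Since $A$ is finite, it follows that $A\le CQ$, with a larger absolute constant.

For compactly supported $g$, take $W=|g|$. Then (8) follows from the definition of $A$, and (9) follows from (13).

For general $g$, apply these bounds to $g\mathbf 1_{|v|\le R}$ and let $R\to\infty$. Monotone convergence gives (9). Fatou's lemma, applied to the Fourier coefficients of the density, gives (8). ∎

### B.4 Proof of Lemma 3

For $k\ne0$, the $k$th Fourier coefficient of $\varrho[S_sh]$ is $\hat h(k,ks)$. Hence
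$$\int_{-\tau}^{\tau}\|\varrho[S_sh]\|^2ds=\sum_{k\ne0}\frac1{|k|}\int_{|\omega|\le|k|\tau}|\hat h(k,\omega)|^2d\omega.\tag{16}$$
Letting $\tau\to\infty$ and using Plancherel's theorem proves (i).

For (ii), let $Z_1,Z_2$ be independent standard Gaussian variables, and put
$$\psi_\lambda(x,v)=\mathbb E\,h(x+\lambda Z_1,\ v+\lambda Z_2/\tau).$$
Differentiating the Gaussian kernel shows that $\|\partial_x\psi_\lambda\|_\infty$ and $\tau^{-1}\|\partial_v\psi_\lambda\|_\infty$ are at most $\|h\|_\infty/\lambda$. Also, $\|\psi_\lambda\|_2\le\|h\|_2$. Therefore
$$\iint h\psi_\lambda\le\min\Big\{\|h\|_2^2,\ \frac{r\|h\|_\infty}\lambda\Big\}\le\|h\|_2^{1/2}\Big(\frac{r\|h\|_\infty}\lambda\Big)^{3/4}.$$

By Plancherel's theorem,
$$\iint h\psi_\lambda=\frac1{2\pi}\sum_k\int e^{-\lambda^2(k^2+\omega^2/\tau^2)/2}\,|\hat h(k,\omega)|^2d\omega .$$
When $k\neq0$ and $|\omega|\le|k|\tau$,
$$\int_0^1e^{-\lambda^2(k^2+\omega^2/\tau^2)/2}d\lambda\ge\int_0^{1/|k|}e^{-\lambda^2k^2}d\lambda\ge\frac1{e|k|}.$$
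So (16) is at most $2\pi e\int_0^1\big(\iint h\psi_\lambda\big)\,d\lambda$. Since $\lambda^{-3/4}$ is integrable on $(0,1)$, this proves (ii). ∎

## C Proof of results in Section 3.3

Constants in this appendix depend only on $\mu$.

### C.1 Proof of Theorem 4

Call a force *tame* if $\int\|F_s\|_{L^\infty}ds\le1$ and $\|\partial_xF_s\|_{L^\infty}\le2$ for all $s$. Put $p(x,v)=\mu(v)\cos x$. The next two lemmas are proved in Appendices C.2 and C.3.

**Lemma 4 (Single pulses).** *Let $\epsilon\in(0,1]$ and $T\ge4$. Each of the following inequalities holds for some tame force with $\int_0^T\|F_s\|^2ds\le\epsilon^2$:*
$$\text{(i)}\ \ \|E[\mu_T]\|\ge c\epsilon;\qquad\qquad\text{(ii)}\ \ \|E[p_T]\|\ge c\min\{1,\epsilon T\}.$$

**Lemma 5 (Pulse train).** *There are $c_0,c,C_0>0$ with the following property. For every integer $N$ and real $\tau$ with $1\le N\le c_0\tau$, some tame force supported in $[0,N\tau]$ satisfies*
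$$\int\|F_s\|_{W^{1,\infty}}^j\,ds\le\frac{C_0N}{\tau^j}\quad(j=1,2),\qquad\int_0^{N\tau}\|\partial_xF_s\|\,\|E[\mu_s]\|\,ds\ge\frac{cN^2}{\tau^2}.$$

By Hölder's inequality, the force of Lemma 5 satisfies
$$\sup_{s\le N\tau}\|E[\mu_s]\|\ge\frac{cN}\tau,\qquad\int_0^{N\tau}\|E[\mu_s]\|^2ds\ge\frac{cN^3}{\tau^2},\tag{17}$$
after decreasing $c$.

**Step 1: From forces to policies.** Given a tame force $F$, use the policy $H_t=-E_t-F_t$. Its rollout is transport by $F$, and its online loss is $\int_0^T\|F_s\|^2ds$.

Velocities change by at most one, so $f_t\le8Bw$ and $\int f_t\,dv\le16B$. Consequently, $\|\partial_xH_t\|_{L^\infty}\le16B+3$.

Replacing $F$ by $F(\cdot+\pi)$ leaves the loss unchanged. Up to a translation, it has the effect of replacing $\kappa$ by $-\kappa$. The two resulting policies therefore have
$$\|E_t^\pi\|=\|E[\mu_t]\pm\kappa E[p_t]\|.$$
By the parallelogram law, the average of $\|E_t^\pi\|^2$ over these two policies is
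$$\|E[\mu_t]\|^2+\kappa^2\|E[p_t]\|^2.\tag{18}$$

**Step 2: Part (a).** We have
$$\Psi_\kappa(\epsilon,T)\le\kappa\min\{1,\epsilon T\}+\epsilon+\min\{1,\epsilon^{4/3}T^{1/3}\},$$
so it suffices to attain each term separately. Lemma 4 and (18) handle the first two.

For the third, put $c_1=\min\{\frac12,c_0,C_0^{-1}\}$ and
$$T'=\min\{T,\epsilon^{-4}\},\qquad\tau=\epsilon^{-2/3}T'^{1/3},\qquad N=\lfloor c_1(\epsilon T')^{2/3}\rfloor .$$
The third term equals $\epsilon(\epsilon T')^{1/3}$. If $N=0$, it is at most $c_1^{-1/2}\epsilon$, which is already covered.

If $N\ge1$, then
$$N\le c_0\tau,\qquad N\tau\le\frac T2,\qquad\frac{C_0N}{\tau^2}\le\epsilon^2,\qquad\frac N\tau\ge\frac{c_1}2\,\epsilon(\epsilon T')^{1/3}.$$
Start the force of Lemma 5 at time $T/2$. Until then $\mu_s=\mu$, so (17) and (18) give the required bound.

**Step 3: Part (b).** Take $\tau=(C_0/\ell)^{1/3}$, $N=\lfloor c_0\tau\rfloor$ and $T=N\tau$. For small $\ell$, we have $N\ge\max\{1,c_0\tau/2\}$, and so $T\ge c\,\ell^{-2/3}$.

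The time-averaged loss is at most $C_0/\tau^3=\ell$. By (17) and (18), one of the two policies has
$$\frac1T\int_0^T\|E_t^\pi\|^2dt\ge\frac{cN^2}{\tau^3}\ge c'\ell^{1/3}.\qquad∎$$

### C.2 Proof of Lemma 4

Choose $\theta\in(0,1]$ such that $\operatorname{Re}\hat\mu\ge\frac12$ on $[-2\theta,2\theta]$. For $k\in\{1,2\}$, $0<a\le\epsilon$ and $0\le s_0\le T-\theta$, let
$$F_s(x)=a\sin(kx)\,\mathbf 1_{[s_0,s_0+\theta]}(s).$$
This force is tame, and its squared $L^2$ norm is at most $\epsilon^2$.

Put $\Lambda=\max\{1,T-s_0\}$. During the pulse, $|Y_s|\le a$. By (4), $|Y_T|\le a\Lambda$ and
$$\Big|Y_T-a\int_{s_0}^{s_0+\theta}(T-s)\sin(k(x+sv))\,ds\Big|\le2a^2\Lambda .$$

Take $g=\mu(v)\cos((k-1)x)$, so that $g=\mu$ for $k=1$ and $g=p$ for $k=2$. In both cases,
$$\int\cos((k-1)x)\,e^{-ix}\sin(k(x+sv))\,dx=\frac{e^{iksv}}{2ik}.$$
The first Fourier coefficient of $\varrho[g_T-S_Tg]$ is
$$Z=\iint g\,e^{-i(x+Tv)}\,(e^{-iY_T}-1).$$
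Using $|e^{-iY}-1+iY|\le Y^2/2$ and $\|g\|_1\le1$, we obtain
$$\Big|Z+\frac a{2k}\int_{s_0}^{s_0+\theta}(T-s)\,\hat\mu(T-ks)\,ds\Big|\le3a^2\Lambda^2 .$$

For (i), take $k=1$, $s_0=T-\theta$ and $a=\theta^2\epsilon/48$. Then
$$|Z|\ge a\theta^2/8-3a^2\ge a\theta^2/16.$$
Since $E[S_T\mu]=0$, inequality (2) proves (i).

For (ii), take $k=2$, $s_0=T/2$ and $a=\frac\theta{64}\min\{\epsilon,1/T\}$. During the pulse, $T-s\ge T/4$. Hence
$$|Z|\ge a\theta T/32-a^2T^2\ge(\theta/64)^2\min\{1,\epsilon T\}.$$
By (2), one of $\|E[p_T]\|$ and $\|E[S_Tp]\|$ is at least $|Z|/2$. So (ii) holds either for this force or for the zero force. ∎

### C.3 Proof of Lemma 5

We will choose $c_0$ small. Since $\tau\ge1/c_0$, this also makes $\tau$ large. The constants $C$ and those implicit in $O(\cdot)$ do not depend on $c_0$, $N$, $\tau$ or the particle.

**Step 1: The pulse.** The density $\mu$ is positive somewhere and tends to zero at $+\infty$. Hence there are $v_*\in\mathbb R$, $d\in(0,1]$ and $m>0$ such that $\mu'\le-m$ for $|v-v_*|\le5d$.

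Choose a real $\chi\in C_c^\infty(\mathbb R)$ with $\chi=1$ for $|v-v_*|\le2d$ and $\chi=0$ for $|v-v_*|\ge3d$. Choose a real, mean-zero $K\in C^\infty(\mathbb T)$ with
$$K(x)=2\pi-2x\qquad\text{for }|x|\le1.$$
Define
$$G(\sigma,x)=\frac1{2\pi}\sum_{k\ne0}|k|\,\hat K(k)\,\hat\chi(k\sigma)\,e^{ikx}.$$
This function is real. The rapid decay of $\hat K$ and $\hat\chi$, together with Fourier inversion, gives
$$|G|+|\partial_xG|\le\frac C{(1+|\sigma|)^3},\qquad\int_{\mathbb R}G(\sigma,x+\sigma v)\,d\sigma=\chi(v)K(x).\tag{19}$$

For $0\le n<N$ and $s\in[n\tau,(n+1)\tau)$, set
$$F_s(x)=\tau^{-1}G(\sigma,x),\qquad\sigma=s-(n+\tfrac12)\tau .$$
The norm bounds in the lemma follow from (19). For small $c_0$, the force is tame and $|V_s-v|\le d$ for every particle and every $s$.

**Step 2: The effect of one pulse.** Put
$$v_n=V_{n\tau},\qquad\xi_n=X_{n\tau}+\tfrac\tau2v_n,\qquad\zeta_n=X_{n\tau}-\tfrac\tau2v_n,$$
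so that $\tau v_n=\xi_n-\zeta_n$.

On the $n$th interval, the quantity $\xi(s)=X_s-\sigma V_s$ starts at $\xi_n$ and ends at $\zeta_{n+1}$. It satisfies $\dot\xi=-\sigma F_s(X_s)$. By (19), $|\xi(s)-\xi_n|+|V_s-v_n|\le C/\tau$. Therefore
$$X_s=\xi_n+\sigma v_n+O\big((1+|\sigma|)/\tau\big).$$

Insert this into $\tau(v_{n+1}-v_n)=\int_{-\tau/2}^{\tau/2}G(\sigma,X_s)\,d\sigma$. The substitution costs $O(1/\tau)$, and extending the integral to $\mathbb R$ costs $O(1/\tau^2)$. By (19),
$$\tau(v_{n+1}-v_n)=\chi(v_n)K(\xi_n)+O(1/\tau).\tag{20}$$
Since $\xi_{n+1}=\zeta_{n+1}+\tau v_{n+1}$, we also obtain
$$\zeta_{n+1}=\xi_n+O(1/\tau),\qquad\xi_{n+1}=2\xi_n-\zeta_n+\chi(v_n)K(\xi_n)+O(1/\tau).\tag{21}$$

**Step 3: Coherent acceleration.** Let $|\cdot|_{\mathbb T}$ denote the distance to $2\pi\mathbb Z$, and define
$$\Gamma=\big\{(x,v):\ |v-v_*|\le d,\ \ |x|_{\mathbb T}\le\tfrac14,\ \ |\tau v/2|_{\mathbb T}\le\tfrac14\big\}.$$
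The last condition has period $4\pi/\tau$ in $v$. For $\tau\ge4\pi/d$, the measure of $\Gamma$ is therefore at least $d/(16\pi^2)$.

Consider a particle starting in $\Gamma$. It has $\chi(v_n)=1$ for all $n$. Put $r_n=\max\{|\xi_n|_{\mathbb T},|\zeta_n|_{\mathbb T}\}$, so that $r_0\le\frac12$.

If $r_n\le1$, then $2\xi_n+K(\xi_n)\in2\pi\mathbb Z$, and (21) becomes
$$(\xi_{n+1},\zeta_{n+1})=(-\zeta_n,\xi_n)+O(1/\tau)\pmod{2\pi}.$$
Thus $r_{n+1}\le r_n+C/\tau$. For small $c_0$, induction gives $r_n\le1$ for all $n\le N$.

It follows that $K(\xi_n)\ge2\pi-2>4$ at every pulse. For large $\tau$, (20) gives
$$v_N-v\ge4N/\tau\qquad\text{on }\Gamma.\tag{22}$$
If instead $|v-v_*|>4d$, then $\chi(v_n)=0$ for all $n$, and (20) gives
$$|v_N-v|\le CN/\tau^2.\tag{23}$$

**Step 4: From acceleration to the field.** Define
$$R(v,V)=\int_v^V\big(\mu(v)-\mu(u)\big)\,du .$$
Suppose that $|V-v|\le d$. Then $|R(v,V)|\le Cw(v)(V-v)^2$. If also $|v-v_*|\le4d$, then $R(v,V)\ge\frac m2(V-v)^2$. Together with (22) and (23), these bounds give, for large $\tau$,
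$$\iint R(v,v_N)\,dx\,dv\ge\frac{md}{2\pi^2}\cdot\frac{N^2}{\tau^2}-\frac{CN^2}{\tau^4}\ge\frac{cN^2}{\tau^2}.$$

On the other hand, $\frac d{ds}R(v,V_s)=(\mu(v)-\mu(V_s))F_s(X_s)$. This expression is integrable in $(s,x,v)$ because the flow preserves measure. Changing variables along the flow and integrating by parts yields
$$\iint R(v,v_N)\,dx\,dv=\int_0^{N\tau}\!\!\int F_s\,\varrho[\mu_s]\,dx\,ds=\int_0^{N\tau}\!\!\int\partial_xF_s\,E[\mu_s]\,dx\,ds .$$
Cauchy–Schwarz in $x$ gives the last inequality of the lemma. ∎
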